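# A short proof of sparsity for random standard quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Peng and Zhang proved an exponential tail bound for the support size of the sparsest minimizer of a random quadratic form over the standard simplex. In their model the upper triangular entries are independent, the diagonal entries share a concave distribution function $G$, and the off-diagonal entries share a continuous distribution function $F$ with $G\ge\alpha F$ for some $\alpha\in(0,1]$. We give a short, self-contained proof of their theorem. The support size is bounded by a sum along a single row, whose terms are conditionally independent, and an exponential moment of this sum is estimated by three one-dimensional integrals. Under the same assumptions, the argument removes the dimension-dependent term from the original bound and improves its rate of decay.

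**Keywords** Standard quadratic optimization · Sparse solutions · Random matrices · Exponential moments

**Mathematics Subject Classification** 90C20 · 90C26 · 60E15

## 1 Introduction

Given a symmetric matrix $Q=[Q_{ij}]\in\Re^{n\times n}$, the standard quadratic optimization problem (StQP) [1] is

$$
\begin{aligned}
\min\quad & x^TQx\\
s.t.\quad & e^Tx=1,\quad x\ge 0,
\end{aligned}\tag{1}
$$

where $e$ is the vector of ones. Its applications include portfolio selection [9] and the maximum clique problem [8], and it is NP-hard [10]. Its random instances nevertheless tend to have optimal solutions with very few nonzero components.

Chen, Peng and Zhang [5] made this observation precise. Suppose that the upper triangular entries of $Q$ are independent and continuously distributed, with distribution function $G$ on the diagonal and $F$ off it. Suppose also that $G$ is concave on its support and that $G\ge\alpha F$ for some $\alpha\in(0,1]$. Their main result [5, Theorem 3.4] says that a sparsest globally optimal solution $x^*$ satisfies

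$$
P(\|x^*\|_0\ge k)\le \tau^{k-1}\left(\frac1{(1-\tau)^2}+\frac{k-1}{1-\tau}\right)+\frac{n(n+1)}2\,\tau^{\lfloor\sqrt{2n\alpha}\rfloor},\tag{2}
$$

where $\tau=(1+\alpha/2)^{-1/2}$. Their proof starts from the fact that some row of $Q$ has a small average over the support of $x^*$. For each possible support size, it expresses the probability of such a row through the joint density of order statistics. It then estimates two families of multiple integrals, bounds the resulting product in two ranges separated by $\sqrt{2n\alpha}$, and sums over the support sizes.

Several papers have continued this work. Chen and Peng [4] sharpened the bounds by adding a probability estimate based on second-order optimality, and treated the Gaussian orthogonal ensemble (GOE). Chen and Pittel [6] covered much wider classes of distributions, again starting from the integral formulas of [5]. More recently, Chen [3] determined the asymptotic probability that the optimal solution is not a vertex for the GOE. In [2] he conditioned on the smallest diagonal entry and studied the graph formed by the entries below it. The tail condition needed there excludes the case $F=G$.

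In this paper we prove (2) without sorting the rows, without multiple integrals, and without cases or a sum over support sizes. Under the same assumptions we obtain the stronger inequality

$$
P(\|x^*\|_0\ge k)\le\frac{\tau^{k-1}}{(1-\tau)^2}.\tag{3}
$$

The argument rests on a simple observation. If the numbers $w_j$, $j\in S$, have average at most $m>0$, then

$$
|S|\le\sum_{j\in S}\Big(2-\frac{w_j}{m}\Big).
$$

After taking positive parts, we may extend this sum from the unknown support $S$ to a whole row. We choose for $m$ the smallest diagonal entry *outside* that row, so that the terms are independent given $m$. Chernoff's exponential moment method [7] then applies directly.

The row-average condition, the use of Jensen's inequality to pass to uniform variables, and the summation over rows all come from [5]. Chernoff-type estimates for order statistics appear in [6]. To our knowledge, the bound on the support size by a conditionally independent sum is new, and it replaces the whole order-statistics analysis of [5]. No result from these papers is assumed below.

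Section 2 states the assumption on the distributions and proves the one probability estimate that we need. Section 3 derives the main theorem, and Sect. 4 contains some closing remarks.

We write $t^+=\max(t,0)$, $e_j$ for the $j$th unit vector, and $\|x\|_0$ for the number of nonzero components of $x$. We take $n\ge2$, the case $n=1$ being trivial. Unless otherwise stated, $x^*$ is any measurably chosen globally optimal solution of (1), for instance a sparsest one.

## 2 A probability result

We work under the assumption of [5], except that densities are not required.

**Assumption 2.1** The distribution functions $F$ and $G$ are continuous, and

(a) the support of $G$ is an interval on which $G$ is concave;

(b) for some $\alpha\in(0,1]$, we have $G(t)\ge\alpha F(t)$ for all $t$.

The left end point $a$ of the support of $G$ is finite, since otherwise concavity would make $G$ unbounded below. As $G$ equals $1$ to the right of its support, it is concave and nondecreasing on $[a,\infty)$. By (b), $F(a)=G(a)=0$, so both distributions are concentrated on $(a,\infty)$.

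Our estimate involves only uniform variables. Let $U_{ij}$, $1\le i\le j\le n$, be independent and uniform on $(0,1)$, and put $U_{ji}=U_{ij}$. For each row $i$, define

$$
M_i=\min_{l\ne i}U_{ll},\qquad
Z_i=2-\frac{U_{ii}}{M_i}+\sum_{j\ne i}\Big(2-\frac{\alpha U_{ij}}{M_i}\Big)^+.\tag{4}
$$

**Lemma 2.2** *Let $\alpha\in(0,1]$, $\beta\in(0,1)$ and $z=\sqrt{1+\alpha\beta}$. Then for every $i$,*

$$
E\,z^{Z_i}\le\frac1n\cdot\frac{z^2}{(1-\beta)^2\ln z}.
$$

*Proof* The variables $M_i,U_{i1},\dots,U_{in}$ are independent, and $M_i$ has density $(n-1)(1-m)^{n-2}$ on $(0,1)$. Condition on $M_i=m$. For the diagonal term,

$$
E\,z^{-U_{ii}/m}\le\int_0^\infty z^{-u/m}\,du=\frac m{\ln z}.
$$

An off-diagonal term $Y=(2-\alpha U_{ij}/m)^+$ lies in $[0,2]$ and satisfies

$$
EY\le\int_0^{2m/\alpha}\Big(2-\frac{\alpha u}{m}\Big)du=\frac{2m}\alpha .
$$

On $[0,2]$ the convex function $y\mapsto z^y$ lies below its chord $1+\alpha\beta y/2$. Hence

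$$
E\,z^Y\le1+\beta m\le \exp(\beta m)\le(1-m)^{-\beta}.
$$

Multiply the bounds for the $n$ terms and integrate over $m$. With $b=(1-\beta)(n-1)>0$, this gives

$$
E\,z^{Z_i}\le\frac{z^2}{\ln z}\,(n-1)\int_0^1m(1-m)^{b-1}\,dm=\frac{z^2}{\ln z}\cdot\frac{n-1}{b(b+1)}.
$$

The lemma follows because $(n-1)/b=1/(1-\beta)$ and $b+1\ge(1-\beta)n$. □

## 3 Sparseness of optimal solutions to random StQPs

We first prove the row-average condition. It is the non-strict form of [5, Proposition 3.3(II)], and the argument is the usual one (see also [3, Proposition 3.2]).

**Proposition 3.1** *Let $Q$ be symmetric, let $x^*$ be a globally optimal solution of (1), and let $S=\{j:x_j^*>0\}$. Then some $i\in S$ satisfies*

$$
\frac1{|S|}\sum_{j\in S}Q_{ij}\le\min_lQ_{ll}.
$$

*Proof* For $j,l\in S$, the point $x^*+t(e_j-e_l)$ is feasible when $|t|$ is small. Differentiating the objective at $t=0$ gives $(Qx^*)_j=(Qx^*)_l$. This common value must be $\lambda=(x^*)^TQx^*$, since $\lambda=\sum_{j\in S}x_j^*(Qx^*)_j$. By the symmetry of $Q$,

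$$
\sum_{i\in S}x_i^*\Big(\frac1{|S|}\sum_{j\in S}Q_{ij}\Big)=\frac1{|S|}\sum_{j\in S}(Qx^*)_j=\lambda .
$$

The left side is a convex combination of row averages, so one of them is at most $\lambda$. Finally, $\lambda\le e_l^TQe_l=Q_{ll}$ for every $l$. □

We can now prove the main result.

**Theorem 3.2** *Let $Q$ be a symmetric random matrix whose entries $Q_{ij}$, $i\le j$, are independent, with distribution function $G$ for $i=j$ and $F$ for $i<j$. Suppose that Assumption 2.1 holds, and let $x^*$ be a globally optimal solution of (1). For every $\beta\in(0,1)$ and every $k\ge1$, with $z=\sqrt{1+\alpha\beta}$,*

$$
P(\|x^*\|_0\ge k)\le\frac{z^{2-k}}{(1-\beta)^2\ln z}.\tag{5}
$$

*In particular, (3) holds with $\tau=(1+\alpha/2)^{-1/2}$, and therefore so does (2).*

*Proof* Put $U_{ii}=G(Q_{ii})$ and $U_{ij}=F(Q_{ij})$ for $i\ne j$. Since $F$ and $G$ are continuous, the $U_{ij}$ with $i\le j$ are independent and uniform on $(0,1)$. Define $M_i$ and $Z_i$ by (4). Almost surely, every $M_i$ is positive and every entry of $Q$ lies in $(a,\infty)$.

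Let $S$ be the support of $x^*$, let $K=|S|$, and let $i$ be the row given by Proposition 3.1. Assumption 2.1(b), Jensen's inequality and the monotonicity of $G$ give, in this order,

$$
U_{ii}+\alpha\sum_{j\in S\setminus\{i\}}U_{ij}\le\sum_{j\in S}G(Q_{ij})\le K\,G\Big(\frac1K\sum_{j\in S}Q_{ij}\Big)\le KM_i .
$$

Dividing by $M_i$ and subtracting from $2K$, we obtain

$$
K\le 2-\frac{U_{ii}}{M_i}+\sum_{j\in S\setminus\{i\}}\Big(2-\frac{\alpha U_{ij}}{M_i}\Big)\le Z_i .\tag{6}
$$

Thus $z^K\le z^{Z_1}+\dots+z^{Z_n}$, whichever row was selected. By Lemma 2.2,

$$
E\,z^K\le\frac{z^2}{(1-\beta)^2\ln z},
$$

and Markov's inequality yields (5).

Now take $\beta=1/2$, so that $z=1/\tau$. We have $\ln(1/\tau)\ge1-\tau$. Also $\tau\ge\sqrt{2/3}>4/5$, which gives $4/\tau\le1/(1-\tau)$. Therefore

$$
P(K\ge k)\le\frac4\tau\cdot\frac{\tau^{k-1}}{\ln(1/\tau)}\le\frac{\tau^{k-1}}{(1-\tau)^2}.
$$

This is (3). It implies (2), whose remaining terms are nonnegative. □

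In [5] the probabilities are taken conditionally on $Q_{11}<\dots<Q_{nn}$. This makes no difference. Simultaneous permutations of rows and columns preserve both the law of $Q$ and the support size of a sparsest optimal solution.

The theorem also covers the model $Q=(\tilde Q+\tilde Q^T)/2$ mentioned in [5], where the entries of $\tilde Q$ are independent with a common continuous distribution function $G$ satisfying Assumption 2.1(a). An average of two numbers is at most $t$ only if one of them is. Hence $F\le2G$, and we may take $\alpha=1/2$.

## 4 Conclusions

The sparsity theorem of Chen, Peng and Zhang follows from the pointwise inequality (6) and the exponential moment in Lemma 2.2. The proof uses first-order optimality, Jensen's and Markov's inequalities, and three elementary integrals. The diagonal term of $Z_i$ supplies the factor $1/n$ that pays for the sum over the rows, so the final bound does not depend on the dimension.

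Under Assumption 2.1, the resulting bound is stronger than (2) in three respects. The term involving $n$ is gone, the factor linear in $k$ is gone, and by (5) the base $(1+\alpha/2)^{-1/2}$ can be replaced by any number in $\big((1+\alpha)^{-1/2},1\big)$ at the cost of a different constant.

We do not claim that this rate is optimal. For uniform entries, Chen and Pittel [6] obtain the exponent $2\ln2-1\approx0.386$ asymptotically in the range $k=O(\sqrt n)$. In that case (5) gives every exponent below $\frac12\ln2\approx0.347$, for all $n$ and $k$. Our argument also needs the entries to be bounded below, so it does not apply to the Gaussian models of [3,4,6].
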